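\documentclass[a4paper,10pt]{article}
\usepackage[textwidth=13.5cm,textheight=21.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathfrak d}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for the Extended\\ Centralized Circumcentered Reflection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barros proved that the extended centralized circumcentered reflection method (ecCRM) for two convex sets converges globally, linearly under an error bound, and, for suitable kernels or step sizes, superlinearly when the boundaries are smooth. We give a simpler, self-contained proof of all these statements, with the same constants. It rests on the fact that an ecCRM step projects the output of the kernel onto the intersection of two half-spaces. The notion of a centralized point is never used, and a one-line inequality between unit normals replaces the tangency estimate for manifolds. The same argument shows that the three-projection version of the method is superlinear for arbitrary step sizes.

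\medskip\noindent
\textbf{Keywords}\enspace Convex feasibility $\cdot$ Circumcenter methods $\cdot$ Supporting half-spaces

\smallskip\noindent
\textbf{Mathematics Subject Classification (2020)}\enspace 65K05 $\cdot$ 90C25
\end{abstract}

\section{Introduction}

Given two closed convex sets $X,Y\subset\RR^n$ that meet, the convex feasibility problem asks us to
\begin{equation}
\text{find } z\in X\cap Y.
\end{equation}
Circumcenters were brought to this problem to accelerate the Douglas--Rachford method \cite{CRM}. The method cCRM of Behling, Bello-Cruz, Iusem and Santos \cite{cCRM} takes each circumcenter at a \emph{centralized} point, one from which the directions to the two sets do not form an acute angle. Barros \cite{Barros} extended it to ecCRM, which allows a general kernel and step size, and proved global, linear and superlinear convergence \cite[Theorems 3.3, 4.4, 4.9 and 4.10]{Barros}. We treat these four theorems together as the main result of that paper.

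The proof in \cite{Barros} is the simplest we know of. It shows that the relevant points are centralized, studies when they are strictly so, and imports two results. One describes circumcenters at centralized points \cite[Lemma 2.3]{cCRM} and itself relies on an earlier result for hyperplanes. The other is a tangency estimate for manifolds \cite[Lemma 2.10]{3PM}, proved by integrating the gradient of a defining function. The recent quadratic rate for cCRM \cite{BC} also builds on the centralization lemmas of \cite{cCRM}.

This note proves the four theorems without any of these ingredients. Two observations take their place. First, the whole segment used in the centralization step projects onto the circumcenter, for a reason that involves no angles and no degenerate cases (Lemma~\ref{lem:step}). Second, for convex sets the tangency estimate is one application of the Cauchy--Schwarz inequality (Lemma~\ref{lem:flat}). A single argument then gives both superlinear theorems.

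Several ideas come from earlier work. Projection onto supporting half-spaces was studied by Pang, who also obtained superlinear convergence from uniqueness of the normals at the limit \cite[Corollary 3.12]{Pang}. Such a projection is known to be a circumcenter when all constraints are active \cite[Proposition 2.14]{3PM}, and the case $a=w$ of Lemma~\ref{lem:step} follows from \cite[Lemma 1.3]{Barros} and \cite[Lemma 2.3]{cCRM}. The Fej\'er argument is classical, and the computation of the linear rates follows \cite{Barros}. We prove everything we use, apart from the textbook facts recalled next.

\subsection{Preliminaries}

Let $C\subset\RR^n$ be nonempty, closed and convex. The projection $P_Cz$ is the unique point of $C$ nearest to $z$. Among the points of $C$ it is characterized by
\begin{equation}\label{eq:var}
\langle z-P_Cz,\,x-P_Cz\rangle\le0\qquad\forall\,x\in C
\end{equation}
\cite[Theorem 3.16]{Book}, or equivalently by
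\begin{equation}\label{eq:pyth}
\|P_Cz-x\|^2+\|z-P_Cz\|^2\le\|z-x\|^2\qquad\forall\,x\in C.
\end{equation}
A vector $\nu$ is \emph{normal} to $C$ at $b\in C$ if $\langle\nu,x-b\rangle\le0$ for all $x\in C$. By the supporting hyperplane theorem, $C$ has a unit normal at every boundary point.

The closed convex sets $X,Y$ are fixed, with $S:=X\cap Y\ne\varnothing$. As in \cite{Barros}, put
\[
\delta(z):=\max\{\dist(z,X),\dist(z,Y)\},\qquad \dd(z):=\dist(z,S).
\]
A nonnegative sequence $(t_k)$ tends to $0$ \emph{Q-linearly} with constant at most $\rho<1$ if, for each $\varepsilon>0$, we have $t_{k+1}\le(\rho+\varepsilon)t_k$ for all large $k$. It does so \emph{superlinearly} if this holds with $\rho=0$, and \emph{R-linearly} with constant at most $\rho$ if $\limsup t_k^{1/k}\le\rho$. For points $z_k\to\bar z$, these terms refer to $t_k=\|z_k-\bar z\|$.

\section{The ecCRM Algorithm}

\begin{definition}[Circumcenter]
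A \emph{circumcenter} of three points, not necessarily distinct, is a point of their affine hull that is equidistant from them.
\end{definition}

\begin{definition}[ecCRM step]\label{def:step}
Given $y\in Y$ and $\alpha\in(0,1)$, let
\[
p:=P_Xy,\qquad w:=\alpha y+(1-\alpha)p,\qquad q:=P_Yw.
\]
The step returns the circumcenter $c=c(y,\alpha)$ of $w$ and its two reflections $2P_Xw-w$ and $2P_Yw-w$. Existence and uniqueness are part of Lemma~\ref{lem:step}.
\end{definition}

\begin{definition}[ecCRM method \cite{Barros}]
A kernel $T:\RR^n\to Y$ is \emph{admissible} if $\|Tz-s\|\le\|z-s\|$ for all $z\in\RR^n$ and $s\in S$. Given $z_0\in\RR^n$, admissible kernels $T_k$ and step sizes $\alpha_k\in(0,1)$, the \emph{ecCRM iterates} are defined by
\[
y_k:=T_kz_k,\qquad z_{k+1}:=c(y_k,\alpha_k).
\]
\end{definition}

The choice $T_k=P_YP_X$, $\alpha_k=1/2$ is cCRM. When iteration $k$ is under discussion, the letters $y,\alpha,p,w,q,c$ refer to that iteration, so $y=y_k$ and $c=z_{k+1}$.

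\section{Convergence of ecCRM}

With the notation of Definition~\ref{def:step}, consider the affine functions
\[
f(x):=\langle w-p,\,x-p\rangle,\qquad g(x):=\langle w-q,\,x-q\rangle,
\]
either of which may vanish identically, and the sets
\[
A:=\{f\le0\},\qquad B:=\{g\le0\},\qquad W:=A\cap B.
\]
Since $w-p=\alpha(y-p)$, the characterization \eqref{eq:var} gives
\begin{equation}\label{eq:AB}
X\subset A,\qquad Y\subset B,\qquad P_Xa=P_Aa=p\quad\text{for all } a\in[y,p].
\end{equation}
In particular, $S\subset W$ and $P_Xw=p$.

\begin{lemma}[One step is one projection]\label{lem:step}
The circumcenter $c$ exists and is unique. It satisfies $f(c)=g(c)=0$, and $c=P_Wa$ for every $a\in[y,p]$.
\end{lemma}

\begin{proof}
The three points are $w$, $2p-w$ and $2q-w$. Their affine hull is $w+L$, where $L:=\operatorname{span}\{w-p,\,w-q\}$. We have $\|x-(2p-w)\|^2-\|x-w\|^2=4f(x)$, and likewise for $q$ and $g$. So the circumcenters are the points of $w+L$ at which $f=g=0$. There is at most one, because the difference of two lies in $L\cap L^\perp$.

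Fix $a\in[y,p]\subset w+L$ and let $x:=P_Wa$. Since $W+L^\perp=W$, \eqref{eq:var} gives $x-a\in L$, so $x\in w+L$. It remains to show that $f(x)=g(x)=0$. An inactive constraint can be dropped, since a local minimizer of a convex problem is global.
\begin{itemize}
\item Suppose $f(x)<0$. Then $x=P_Ba$, and $y\in B$ gives $\|x-y\|\le\|a-y\|\le\|p-y\|$. As $x\in A$ and $p=P_Ay$, this forces $x=p$. But $f(p)=0$.
\item Suppose $g(x)<0$. Then $x=P_Aa=p$, so $g(w)=\alpha g(y)+(1-\alpha)g(p)<0$. But $g(w)=\|w-q\|^2$.\qedhere
\end{itemize}
\end{proof}

The equations $f(c)=g(c)=0$ say that $c-p\perp y-p$ and $c-q\perp w-q$. Since $w\in[y,p]$ and $\delta(w)=\max\{\|w-p\|,\|w-q\|\}$, Pythagoras' theorem yields
\begin{equation}\label{eq:legs}
\max\{\|c-p\|,\ \|c-q\|,\ \delta(w)\}\le\|c-w\|\le\|c-y\|.
\end{equation}

\begin{theorem}[Global convergence of ecCRM]\label{thm:global}
The ecCRM iterates are Fej\'er monotone with respect to $S$, that is, $\|z_k-s\|$ is nonincreasing for each $s\in S$. They converge to a point $\bar z\in S$, and
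\begin{equation}\label{eq:two}
\|z_k-\bar z\|\le2\,\dd(z_k)\qquad\forall\,k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Let $r_k:=\|z_{k+1}-y_k\|$. Since $c=P_Wy$ and $S\subset W$, \eqref{eq:pyth} and admissibility give
\begin{equation}\label{eq:fejer}
\|z_{k+1}-s\|^2+r_k^2\le\|y_k-s\|^2\le\|z_k-s\|^2\qquad\forall\,s\in S.
\end{equation}
Thus $(z_k)$ is Fej\'er monotone and bounded, and $r_k\to0$. By \eqref{eq:legs}, $\delta(z_{k+1})\le r_k$, so $(z_k)$ has a cluster point $\bar z\in S$. As $\|z_k-\bar z\|$ is nonincreasing, $z_k\to\bar z$. Finally, $\|\bar z-s\|\le\|z_k-s\|$ for $s=P_Sz_k$, which gives \eqref{eq:two}.
\end{proof}

\section{Convergence order of ecCRM}

From now on, $\bar z$ is the limit of the iterates. By \eqref{eq:legs}, the points $y,p,w,q,c$ of iteration $k$ lie within $r_k$ of $z_{k+1}$, so all of them tend to $\bar z$.

\begin{definition}[Error bound]
The \emph{error bound} holds at $\bar z$ with constant $\omega\in(0,1)$ if $\bar z$ has a neighborhood $V$ such that
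\begin{equation}\tag{EB}\label{eq:EB}
\omega\,\dd(z)\le\delta(z)\qquad\forall\,z\in V.
\end{equation}
\end{definition}

As in the proof of \cite[Theorem 4.4]{Barros}, the bound is required at the limit point.

\begin{theorem}[Linear convergence of ecCRM]\label{thm:linear}
Assume \eqref{eq:EB} at $\bar z$, and let
\[
\beta:=\sqrt{1-\omega^2},\qquad\bar\alpha:=\limsup_{k\to\infty}\alpha_k,\qquad\rho:=\beta\bigl(\bar\alpha+(1-\bar\alpha)\beta\bigr).
\]
Then $\dd(z_k)\to0$ Q-linearly and $z_k\to\bar z$ R-linearly, both with constant at most $\rho$. In addition, $z_k\to\bar z$ Q-linearly with constant at most $(1+\omega^2/4)^{-1/2}$.
\end{theorem}

\begin{proof}
Suppose that $C\supset S$ is closed and convex, $z\in V$, and $\dist(z,C)\ge\delta(z)$. Then \eqref{eq:pyth} with $x=P_Sz$ gives
\[
\dd(P_Cz)^2\le\dd(z)^2-\delta(z)^2\le\beta^2\dd(z)^2.
\]
For large $k$ this applies to $(z,C)=(y,X)$, because $y\in Y$, and to $(z,C)=(w,W)$, by Lemma~\ref{lem:step} and \eqref{eq:legs}. Since $\dd$ is convex,
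\[
\dd(c)\le\beta\,\dd(w)\le\beta\bigl(\alpha\,\dd(y)+(1-\alpha)\,\dd(p)\bigr)\le\beta\bigl(\alpha+(1-\alpha)\beta\bigr)\dd(y).
\]
Admissibility gives $\dd(y)\le\dd(z_k)$. This proves the rate for $\dd(z_k)$, and \eqref{eq:two} yields the R-linear rate. For the last claim, take $s=\bar z$ in \eqref{eq:fejer} and use that, for large $k$,
\[
r_k\ge\delta(z_{k+1})\ge\omega\,\dd(z_{k+1})\ge\tfrac\omega2\|z_{k+1}-\bar z\|.\qedhere
\]
\end{proof}

The superlinear theorems of \cite{Barros} are stated under the following hypothesis.

\begin{assumption}\label{ass:smooth}
The set $S$ has an interior point, $\bar z\in\partial X\cap\partial Y$, and near $\bar z$ both boundaries are $C^1$ manifolds of dimension $n-1$.
\end{assumption}

We need only two standard consequences of it. Call a closed convex set \emph{smooth at} one of its points if it has at most one unit normal there. The error bound below is classical \cite{GPR}; the same argument appears in \cite[Lemma 2.3]{BC}.

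\begin{lemma}[Regularity at the limit]\label{lem:reg}
Under Assumption~\ref{ass:smooth}, \eqref{eq:EB} holds at $\bar z$, and $X$ and $Y$ are smooth at $\bar z$.
\end{lemma}

\begin{proof}
Let $S$ contain the closed ball with center $s$ and radius $\sigma>0$. Take $z\notin S$ and write $\delta=\delta(z)$. The point $x:=(\sigma z+\delta s)/(\sigma+\delta)$ is a convex combination of $P_Xz$ and $s+\frac\sigma\delta(z-P_Xz)\in S$, so $x\in X$. Likewise $x\in Y$. Hence $\dd(z)\le\|z-x\|\le\delta\|z-s\|/\sigma$, which gives \eqref{eq:EB} on any bounded $V$.

If $\nu$ is a unit normal to $X$ at $\bar z$, then $\bar z$ maximizes $\langle\nu,\cdot\rangle$ on $\partial X$. So $\nu$ is orthogonal to the tangent hyperplane, which determines it up to sign. Only one sign can occur, since $X$ has an interior point. The same holds for $Y$.
\end{proof}

\begin{lemma}[Flatness at a smooth point]\label{lem:flat}
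Let the closed convex set $C$ be smooth at $\bar z\in C$, and let $\varepsilon>0$. There is a ball $U$ centered at $\bar z$ such that, for every $x\in U$ and every unit normal $\nu$ to $C$ at a point $b\in C\cap U$,
\[
\langle\nu,x-b\rangle\le0\quad\Longrightarrow\quad\dist(x,C)\le\varepsilon\|x-b\|.
\]
\end{lemma}

\begin{proof}
A limit of unit normals at points tending to $\bar z$ is a unit normal at $\bar z$. By smoothness and compactness of the sphere, we can therefore choose $U$ so that any two unit normals at points of $C\cap U$ are within $\varepsilon$ of each other. If $x\in U\setminus C$, then $e:=(x-P_Cx)/\dist(x,C)$ is a unit normal at $P_Cx$, and $P_Cx\in U$ by \eqref{eq:pyth}. Hence
\[
\dist(x,C)=\langle e,x-P_Cx\rangle\le\langle e,x-b\rangle\le\langle e-\nu,x-b\rangle\le\varepsilon\|x-b\|.\qedhere
\]
\end{proof}

Cases (a) and (b) of the next theorem contain Theorems 4.9 and 4.10 of \cite{Barros}.

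\begin{theorem}[Superlinear convergence of ecCRM]\label{thm:super}
Suppose that \eqref{eq:EB} holds at $\bar z$ and that $X$ and $Y$ are smooth at $\bar z$, as is the case under Assumption~\ref{ass:smooth}. Suppose also that
\begin{enumerate}[label=(\alph*)]
\item $\operatorname{Im}T_k\subset P_Y(X)$ for all $k$, or
\item $\alpha_k\to0$.
\end{enumerate}
Then $\dd(z_k)\to0$ and $z_k\to\bar z$ superlinearly.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. Note that $P_Y(X)\subset S\cup\partial Y$, since $P_Y$ fixes the points of $Y$ and sends all others to $\partial Y$. So under either hypothesis, for all large $k$,
\begin{equation}\label{eq:alt}
y\in S\cup\partial Y\qquad\text{or}\qquad\alpha\le\varepsilon.
\end{equation}
Take $k$ so large that, in addition, $y,p,q,c$ lie in $V$ and in the balls that Lemma~\ref{lem:flat} provides for $X$ and $Y$. Recall that $y,p,q$ are within $r_k$ of $c$. We claim that $\delta(c)\le\varepsilon r_k$.

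If $y\in S$, then $c=P_Wy=y$ and the claim is clear, so let $y\notin S$. Then $w-p$ is a nonzero normal to $X$ at $p$, and $f(c)=0$. Lemma~\ref{lem:flat} gives $\dist(c,X)\le\varepsilon r_k$. If $w\notin Y$, the same reasoning at $q$ gives $\dist(c,Y)\le\varepsilon r_k$. If $w\in Y$, then $g\equiv0$, so $c=P_Ay=p$, and we use \eqref{eq:alt}.
\begin{itemize}
\item If $\alpha\le\varepsilon$, then $\dist(c,Y)\le\|p-w\|=\alpha r_k\le\varepsilon r_k$.
\item If $y\in\partial Y$, take a unit normal $\nu$ to $Y$ at $y$. Then $(1-\alpha)\langle\nu,c-y\rangle=\langle\nu,w-y\rangle\le0$, and Lemma~\ref{lem:flat} with $b=y$ gives $\dist(c,Y)\le\varepsilon r_k$.
\end{itemize}
This proves the claim. Since $r_k\le\dd(z_k)$ by \eqref{eq:fejer}, we conclude from \eqref{eq:two} and \eqref{eq:EB} that
\[
\tfrac12\|z_{k+1}-\bar z\|\le\dd(z_{k+1})\le\frac\varepsilon\omega\,\dd(z_k)\le\frac\varepsilon\omega\,\|z_k-\bar z\|
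\]
for all large $k$. As $\varepsilon$ is arbitrary, both assertions follow.
\end{proof}

\begin{remark}[Three projections suffice]
Hypothesis (a) was used only to ensure that $y_k\in S\cup\partial Y$ for large $k$. This also holds for the kernel $T_k=P_Y$, which costs three projections per iteration against four for cCRM. Indeed, in each step either $w\in Y$ and $c=p\in X$, or $c$ lies on the supporting hyperplane $\{g=0\}$ of $Y$ and so $c\notin\operatorname{int}Y$. In both cases $y_{k+1}=P_Yc\in S\cup\partial Y$. Theorem~\ref{thm:super} therefore holds for $T_k=P_Y$ with arbitrary step sizes, a case that the superlinear theorems of \cite{Barros} do not cover in general.
\end{remark}

\end{document}
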